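# What a Forecast Must Get Right for Endogenous Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristian, Harsha, Perakis and Quanz (2025) train forecasts of a decision-dependent outcome to reproduce the expected cost of every decision. We determine how much of this accuracy is needed. We consider $K$ decisions, bounded costs, i.i.d. features, and a log in which every decision had an unknown, possibly adaptive probability of at least $1/C$. Take any featurewise notion of a correct forecast that can describe every cost vector. We prove that it makes every finite class $\mathcal F$ containing a correct forecast learnable, for every $C$, if and only if correctness identifies a best decision (or a tied set) and a level separating its cost from the other costs. For $K\ge3$ and $C\ge2K$, the worst-case sample complexity for small regret $\epsilon$ is of order $C^j\log|\mathcal F|/\epsilon^2$. Here $j=1$ if the forecast gets every cost right, $j=2$ if it gets the best decision and its cost right, and $j=3$ if it gets the best decision and a separating level right. The quadratic rate is attained by an optimistic rule and cannot be attained by selecting one forecast. We also characterize learnability for arbitrary classes of cost functions on a finite menu, through a dimension that measures on how many features the class can reproduce Simpson's paradox. The results are statistical, and we do not claim computational efficiency.

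## 1. Introduction

A retailer forecasts demand in order to set a price. An error at a price that would never be charged seems harmless, provided the forecast recommends the right one. When uncertainty is exogenous, end-to-end learning makes this intuition precise. Every decision can be evaluated on every historical outcome, so a finite model class only needs to contain one forecast that induces optimal decisions.

Under endogenous uncertainty, the log shows only the outcome of the decision that was taken. Cristian et al. (2025) therefore ask for more: a point forecast whose predicted cost equals the expected cost of *every* decision. In return, their method does not need the probabilities with which past decisions were made. These probabilities, called propensities, are often not recorded.

This leaves open how far learning can be aligned with decisions. Must the forecast be right about decisions it does not recommend? We show that it need not be. We identify exactly what it must get right, and we compute the price in data of asking for less.

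### 1.1. Simpson's Paradox

Consider two decisions and two equally common customer types. The first type has expected costs $(0.1,0.3)$ and received decision 1 with probability $1/4$. The second has costs $(0.7,0.9)$ and received decision 1 with probability $3/4$. Decision 1 is better for everyone, but the average logged costs are $(0.55,0.45)$.

Suppose the type is a function of the recorded features, but one too complicated to learn. There is then no unobserved confounding. Even so, the log looks like that of a homogeneous population for which decision 2 is better.

The reversal cannot occur if one number lies between the two costs for all customers, because reweighting preserves signs. We show that such a number is what a forecast has to supply.

### 1.2. Contributions

The first four results concern finite menus under Assumption 1.

1. We characterize the notions of correctness that suffice for learning (Theorem 1). Being right about the best decision and its cost suffices. Being right about the best decision alone, or even about all cost differences, does not.
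2. We find the minimax regret, up to absolute constants, for three notions of correctness when $K\ge3$ and $C\ge2K$ (Theorem 2). The sample complexity is linear, quadratic or cubic in $C$. The linear case is known.
3. We give a training loss and an uncertainty set that need only a correct decision and separating level (Proposition 1). An optimistic rule does better when the optimal cost is also correct (Proposition 2).
4. We characterize all learnable classes of cost functions, for each fixed $C$ (Theorem 3).
5. We extend the optimistic rule to continuous decisions, under bounds on the logging density and a growth condition at the optimum (Corollary 1).

### 1.3. Related Work

End-to-end learning under exogenous uncertainty is developed by Donti et al. (2017) and Elmachtoub and Grigas (2022). Decision calibration (Zhao et al. 2021) asks a forecast to predict the cost of its own decision on average. Besbes and Zeevi (2015) show that misspecified linear demand models can find optimal prices when the seller controls the experiments.

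Guarantees for offline policy learning usually rely on known or learnable propensities, on a correct model of all costs, or on both. See Dudík et al. (2011), Athey and Wager (2021) and Xie et al. (2021), and for adaptive logs R. Zhan et al. (2021) and Jin et al. (2022). W. Zhan et al. (2022) use a model of the optimal value, but they also model a density ratio, which encodes propensities. Our positive results use neither a propensity model nor a model of all costs. Unlike pessimistic methods, they require overlap for every decision on the menu. Our lower bounds hide heterogeneity in a large feature space, an idea of Robins and Ritov (1997).

Algorithm 1 is an instance of exploration by optimization (Lattimore and György 2021, Foster et al. 2022), in the set-valued form of Liu et al. (2025) and Chen and Rakhlin (2025). We claim no novelty for Lemma 1. Proposition 1 follows the tradition of estimation by pairwise tests (Birgé 2006). Algorithm 2 is related to optimistic posterior sampling (Zhang 2022) and to the prediction markets of Appel and Kosoy (2025).

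Combinatorial dimensions characterize regression (Alon et al. 1997) and multiclass learning with interactive bandit feedback (Hanneke et al. 2026). We know of no earlier characterization for decisions learned from logs with unknown propensities. Our proof combines the counting of shattered sets in Alon et al. (2021) with the fingerprints of the container method (Balogh et al. 2015, Saxton and Thomason 2015).

## 2. Endogenous learning with partially correct forecasts

Features $x$ lie in a countably infinite set $\mathcal X$, which avoids questions of measurability. Decisions $v$ lie in $\mathcal V=\{1,\dots,K\}$, with $K\ge2$. The outcome $z$ has an unknown distribution $Z|x,v$, and the cost $c(v,z)\in[0,1]$ is known. For the lower bounds, we assume that each $c(v,\cdot)$ takes every value in $[0,1]$. Write

$$q(x,v)=\mathbb E[c(v,z)\mid x,v],\qquad q(x)=(q(x,v))_{v\in\mathcal V}.$$

The *gap* of decision $v$ under a cost vector $u\in[0,1]^K$ is $\Delta(u,v)=u_v-\min u$.

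**Assumption 1 (Data generation).** The log consists of records $(x_n,v_n,z_n)$, $n=1,\dots,N$. Each $x_n$ is drawn from an unknown distribution $P$, independently of earlier records. Then $v_n$ is drawn from a distribution $\mu_n$, which is an unknown function of $x_n$ and the earlier records. Then $z_n$ is drawn from $Z|x_n,v_n$. For a known $C\ge K$, every $\mu_n$ lies in the set $\mathcal M_C$ of distributions that give each decision probability at least $1/C$.

We write $y_n=c(v_n,z_n)$. A method maps the log and a fresh feature $x\sim P$ to a possibly random decision $\hat v$. Its *regret* is $\mathbb E\,\Delta(q(x),\hat v)$. For a nonempty class $\mathcal Q$ of cost functions, $\mathcal R_N(\mathcal Q,C)$ denotes the minimax regret over all instances that satisfy Assumption 1 and have $q\in\mathcal Q$.

**Definition 1 (Standard of correctness).** A *standard* is a family $\mathcal S$ of nonempty subsets of $[0,1]^K$ whose union is $[0,1]^K$. A forecast $f$ makes a claim $S_f(x)\in\mathcal S$ at each feature. It is *correct* if $q(x)\in S_f(x)$ for all $x$. Let $\mathcal Q(\mathcal F)$ be the set of cost functions for which some $f\in\mathcal F$ is correct. The standard is *sufficient* if $\mathcal R_N(\mathcal Q(\mathcal F),C)\to0$ for every finite $\mathcal F$ and every $C\ge K$.

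A point forecast $f(x,v)$ predicts the costs $\hat u_v=c(v,f(x,v))$. It recommends a minimizer $\pi_f(x)$ and predicts the optimal cost $b_f(x)=\min\hat u$. We can hold it to any of the following standards.

| Standard | Claim about $u=q(x)$ |
|---|---|
| Cost matching | $u=\hat u$ |
| Value matching | $u_{\pi_f}=\min u=b_f$ |
| Separation | $u_{\pi_f}\le b_f\le u_v$ for all $v\ne\pi_f$ |
| Contrast matching | $u-\hat u$ is a constant vector |
| Decision matching | $u_{\pi_f}=\min u$ |

Cost matching is the goal of Cristian et al. (2025). Decision matching is the goal of exogenous end-to-end learning.

Call a set $S\subseteq[0,1]^K$ *separated* if there are a nonempty $A\subseteq\mathcal V$ and a number $b$ such that

$$u_a=\min u\le b\quad(a\in A),\qquad u_v\ge b\quad(v\notin A),\qquad\text{for all }u\in S.$$

The set $A$ has more than one element only if $S$ asserts an exact tie.

**Theorem 1.** *A standard is sufficient if and only if each of its sets is separated. In that case, for every finite $\mathcal F$ and every $C\ge K$,*

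$$\mathcal R_N(\mathcal Q(\mathcal F),C)\le\sqrt{2C^3\log|\mathcal F|/N}.$$

*Otherwise, there are a finite $C$ and a class $\mathcal F$ of at most two forecasts, each constant in $x$, with $\inf_N\mathcal R_N(\mathcal Q(\mathcal F),C)>0$.*

Thus the first three standards in the table are sufficient. The last two are not, because each has a set containing all vectors $(t,t+\frac14,\dots,t+\frac14)$ with $0\le t\le\frac34$.

**The task loss under value matching.** The weaker standards call for different methods. Take one feature and two decisions, logged uniformly, with deterministic costs $(0.2,1)$. Let $f_1$ predict the costs $(0.2,0.3)$ and let $f_2$ predict $(0.6,0.5)$. Then $f_1$ is correct under value matching.

The average squared task loss of Cristian et al. converges to $0.245$ for $f_1$ and to $0.205$ for $f_2$. Their uncertainty set is therefore eventually $\{f_2\}$ or $\{f_1,f_2\}$. Either way the worst-case costs are $(0.6,0.5)$, so their robust decision has regret $0.8$ at every radius.

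### 2.1. Algorithms

In this subsection and the next, $2\le|\mathcal F|<\infty$.

**A general method.** A *population* $\lambda$ is a finitely supported distribution of pairs $(u,\mu)\in[0,1]^K\times\mathcal M_C$. Its gap is $\Delta(\lambda,v)=\mathbb E_\lambda\Delta(u,v)$. Its *table* $T(\lambda)$ is the law of $o=(v,y)$ when $(u,\mu)\sim\lambda$, $v\sim\mu$ and $y\sim\mathrm{Bernoulli}(u_v)$. The table is determined by the frequencies and *apparent costs*

$$p(v)=\mathbb E_\lambda\mu(v),\qquad m(v)=\mathbb E_\lambda[\mu(v)u_v]/p(v).$$

We write $T(u,\mu)$ for the table of a point mass.

> **Algorithm 1.** The input is a finite set $J$, nonempty claims $S_j(x)$ for $j\in J$, and $\Lambda>0$. Let $w_1$ be uniform on $J$.
>
> 1. At record $n$, choose a distribution $a_n$ on $\mathcal V$ and distributions $w'(\cdot|o)\ge w_n/2$ on $J$ that minimize
> $$\sup_{j\in J,\ u\in S_j(x_n),\ \mu\in\mathcal M_C}\Big\{\mathbb E_{v\sim a_n}\Delta(u,v)-2\Lambda\,\mathbb E_{o\sim T(u,\mu)}\log\frac{w'(j|o)}{w_n(j)}\Big\}.\tag{1}$$
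> 2. Draw $\tilde y_n\sim\mathrm{Bernoulli}(y_n)$ and set $w_{n+1}=w'(\cdot|v_n,\tilde y_n)$.
> 3. For a new $x$, draw $t$ uniformly from $\{1,\dots,N\}$. Solve (1) with $w_t$ and $x$, and sample from the resulting distribution on $\mathcal V$.

**An aligned training loss.** Under separation, forecasts can be compared directly. For $\gamma>0$, define

$$h_n(g,f)=\mathbf 1\{v_n=\pi_f\ne\pi_g\}\Big(\gamma+\frac{(b_g-b_f)_+}{8}\Big)\Big(y_n-\frac{b_f+b_g}{2}\Big),$$

where both forecasts are evaluated at $x_n$. This is the gain of $g$ from betting that the decision recommended by $f$ is expensive. The loss of $f$ is the most that a rival wins from it:

$$W(g,f)=\sum_{n=1}^N\big(h_n(g,f)-h_n(f,g)\big),\qquad\mathcal L(f)=\max_{g\in\mathcal F}W(g,f).$$

**Proposition 1.** *Suppose Assumption 1 holds and some $f^*\in\mathcal F$ is correct under separation. Let $\log|\mathcal F|\le\ell\le N$ and $\gamma=\sqrt{\ell/(2CN)}$. Following a minimizer of $\mathcal L$ gives regret at most $6\sqrt{C^3\ell/N}$. With probability at least $1-|\mathcal F|e^{-\ell}$, the uncertainty set $\{f:\mathcal L(f)\le2\ell\}$ contains $f^*$, and each of its members satisfies $\mathbb E_x\Delta(q(x),\pi_f(x))\le6\sqrt{C^3\ell/N}$.*

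**Optimistic aggregation.** Under value matching, it is better to favor the forecasts that predict a low optimal cost at the current feature. We state the method for any measurable decision space. Each forecast supplies a level $b_f(x)\in[0,1]$, a measurable set $D_f(x)$ of decisions, and a distribution $\nu_f(\cdot|x)$ on that set. For a finite menu, take $D_f(x)=\{\pi_f(x)\}$ and $\eta=0$ below.

> **Algorithm 2.** The input is $\gamma>0$ and $\eta\ge0$. Let $w_1$ be uniform on $\mathcal F$. Given weights $w$ and a feature, put
> $$\bar b=\sum_fw(f)b_f,\qquad s_f=\Big(\gamma+\frac{\bar b-b_f}{8}\Big)_+,\qquad\bar s(v)=\sum_fw(f)s_f\mathbf 1\{v\in D_f\}.$$
>
> 1. At record $n$, compute these quantities from $w_n$ and $x_n$. Set $w_{n+1}(f)\propto w_n(f)e^{g_f}$, where
> $$g_f=\bar s(v_n)(y_n-b_f)-s_f\mathbf 1\{v_n\in D_f\}(y_n-b_f-\eta).$$
> 2. For a new $x$, draw $t$ uniformly from $\{1,\dots,N\}$ and compute $s_f$ from $w_t$ and $x$. Draw $f$ with probability proportional to $w_t(f)s_f$, and return $\hat v\sim\nu_f(\cdot|x)$.

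**Proposition 2.** *In Assumption 1, replace the condition $\mu_n\in\mathcal M_C$ by*

$$\mu_n\ge\kappa\,\nu_f(\cdot|x_n),\qquad\mu_n(D_f(x_n))\le\bar\kappa\qquad\text{for all }f,n,$$

*where $\kappa>0$. Suppose that for some $f^*\in\mathcal F$ and all $x$, we have $q(x,\cdot)\ge b_{f^*}(x)$ everywhere and $q(x,\cdot)\le b_{f^*}(x)+\eta$ on $D_{f^*}(x)$. With $\gamma=\max\{\eta,\sqrt{\log|\mathcal F|/(6\bar\kappa N)}\}$, Algorithm 2 has regret at most*

$$\frac{6\bar\kappa\eta}{\kappa}+\frac5\kappa\sqrt{\frac{\bar\kappa\log|\mathcal F|}{N}}.$$

### 2.2. Minimax Rates

A *selection method* uses the log to choose one $\hat f\in\mathcal F$, possibly at random, and then follows $\pi_{\hat f}$. Minimizing any training loss over $\mathcal F$ is a selection method.

**Theorem 2.** *Let $K\ge3$, $C\ge2K$ and $M\ge2$. Under each standard below, the largest minimax regret over classes with $|\mathcal F|\le M$ is within absolute constant factors of*

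$$\min\Big\{1,\sqrt{C^j\log M/N}\Big\},$$

*with the following exponents.*

| Standard | Methods allowed | $j$ |
|---|---|---|
| Cost matching | all | 1 |
| Value matching | all | 2 |
| Value matching | selection methods | 3 |
| Separation | all | 3 |

The first row is the familiar rate for a correctly specified cost model. The other rows show that giving up accuracy away from the optimum leaves the dependence on $N$ and $M$ unchanged. The entire price is paid in overlap. By Theorem 1, no sufficient standard costs more than $C^3$.

## 3. Learnability of arbitrary classes

Theorem 1 concerns finite classes of claims and all levels of overlap at once. We now fix $C$ and allow any class $\mathcal Q$ of cost functions.

**Definition 2 (Simpson dimension).** Let $0<\epsilon\le1$ and $\delta\ge0$. An *$(\epsilon,\delta)$-paradox* is a family of populations $(\lambda_v)_{v\in\mathcal V}$ whose tables are pairwise within total variation distance $\delta$, and such that $\Delta(\lambda_v,v)\ge\epsilon$ for every $v$.

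Distinct features $x^1,\dots,x^d$ are *shattered* by $\mathcal Q$ if each $x^i$ has an $(\epsilon,\delta)$-paradox $(\lambda_{iv})_v$ with the following property. For every $v$, and every choice of cost vectors $u^i$ occurring in $\lambda_{iv}$ for $i=1,\dots,d$, some $q\in\mathcal Q$ satisfies $\|q(x^i)-u^i\|_\infty\le\delta$ for all $i$. The *Simpson dimension* $d(\epsilon,\delta)$ is the supremum of such $d$.

In a paradox, the populations produce nearly the same table, and each decision is poor for one of them. The populations may all coincide, and shattering then has the usual meaning that the best decision can vary freely across features. Distinct populations capture the reversal of Section 1.1, which can occur even when there are only two candidate policies.

**Theorem 3.** *Fix $K\ge2$, $C\ge K$ and a nonempty class $\mathcal Q$. Then $\mathcal R_N(\mathcal Q,C)\to0$ if and only if for every $\epsilon\in(0,1]$ there is a $\delta>0$ with $d(\epsilon,\delta)<\infty$. More precisely:*

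*(a) If $0\le\delta\le\epsilon/4$ and $N+1\le\min\{\sqrt{d(\epsilon,\delta)/(2K)},\ 1/(8K\delta)\}$, then $\mathcal R_N(\mathcal Q,C)\ge\epsilon/(4K)$. Here $1/0=\infty$.*

*(b) There is an absolute constant $c_0$ such that, if $0<\delta<\epsilon/(4C)$ and $N\ge2$, then*

$$\mathcal R_N(\mathcal Q,C)\le6\epsilon+\delta^{-c_0K^2}\,\frac{(d(\epsilon,\delta)+1)\log N}{N}.$$

The proof of (a) uses a logging rule that ignores the history. Hence adaptive logging does not change which classes are learnable in this model. For fixed $K$, both sample bounds are polynomial in the dimension and in $1/\delta$, but their exponents do not match.

## 4. Application to pricing: continuous decisions

**Corollary 1.** *Let $\mathcal V=[0,1]^k$ and $2\le|\mathcal F|<\infty$. In Assumption 1, replace overlap by the condition that all logging densities lie between two known positive constants. Suppose that, for known $L,\alpha>0$, some $f^*\in\mathcal F$ satisfies*

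$$b_{f^*}(x)\le q(x,v)\le b_{f^*}(x)+L\|v-\pi_{f^*}(x)\|_\infty^\alpha\qquad\text{for all }x,v.$$

*Then Algorithm 2 attains regret $O\big((\log|\mathcal F|/N)^{\alpha/(2\alpha+k)}\big)$. The constant depends only on $L$ and the density bounds.*

Consider a single product whose expected revenue has its maximum $R>0$ at a price $v^*>0$. The linear demand forecast $R(2v^*-v)/(v^*)^2$ has the same optimal price and the same optimal revenue. So a forecast that is linear in price can be value matching whatever the shape of true demand.

The class must still capture how $v^*$ and $R$ depend on the features. If it does, and revenue falls at most quadratically from its peak, Corollary 1 gives regret $O((\log|\mathcal F|/N)^{2/5})$ without knowledge of the propensities.

## 5. Conclusion

On a finite menu with overlap and unknown propensities, a forecast need not match every cost. It must identify a best decision and a level that separates this decision from the others. Knowing that the level is the optimal cost saves one power of $C$, and knowing all costs saves another. For arbitrary classes, the Simpson dimension decides whether learning is possible. Our methods enumerate the class or a cover of it, and efficient versions for structured classes remain open.

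## Appendix. Proofs

### A.1. Two lemmas

Consider record $n$ of Algorithm 1. A *prior* $\rho$ is a finitely supported distribution of triples $(j,u,\mu)$ with $u\in S_j(x_n)$ and $\mu\in\mathcal M_C$. Let $\rho_j$ be the probability of $j$, let $\lambda_j$ be the conditional population, and let $T_j$ be its table. Put $\bar T=\sum_j\rho_jT_j$ and $I(\rho)=\sum_j\rho_j\mathrm{KL}(T_j\|\bar T)$. Define

$$G_n=\sup_\rho\Big\{\min_v\sum_j\rho_j\Delta(\lambda_j,v)-\Lambda I(\rho)-\Lambda\,\mathrm{KL}\big((\rho_j)_j\,\|\,w_n\big)\Big\}.$$

**Lemma 1.** *Suppose some $j^*$ has $q(x_n)\in S_{j^*}(x_n)$ for all $n$. Then for $n_0\le N$, conditionally on $x_1,\dots,x_N$,*

$$\sum_{n\le n_0}\mathbb E\,\mathbb E_{v\sim a_n}\Delta(q(x_n),v)\le\sum_{n\le n_0}\mathbb EG_n+2\Lambda\log|J|.$$

*This remains true if $J$, $j^*$ and the claims at each record depend on the whole feature sequence.*

*Proof.* We use the minimax theorem of Fan (1953) in the following form. If a real function is continuous and convex in a variable from a compact convex set, and affine in a variable from a convex set, then the minimum over the first and the supremum over the second can be exchanged. The supremum in (1) is a supremum over priors, so the theorem applies.

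Against a given $\rho$, choose the best decision. Let $w'(\cdot|o)$ be the average of $w_n$ and the posterior $\rho(\cdot|o)$. The arithmetic–geometric mean inequality gives

$$2\,\mathbb E_\rho\log\frac{w'(j|o)}{w_n(j)}\ge\mathbb E_\rho\log\frac{\rho(j|o)}{w_n(j)}=I(\rho)+\mathrm{KL}\big((\rho_j)_j\,\|\,w_n\big).$$

So the optimal value of (1) is at most $G_n$.

Later features are independent of the first $n$ records. Hence, given all features and the past, $(v_n,\tilde y_n)$ has law $T(q(x_n),\mu_n)$. Evaluate (1) at $(j^*,q(x_n),\mu_n)$ and sum over $n$. The logarithms telescope to at most $\log|J|$. ∎

**Lemma 2.** *If all cost vectors of a population $\lambda$ lie in one separated set, then its apparent costs satisfy $\Delta(\lambda,v)\le C\Delta(m,v)$ for every $v$.*

*Proof.* For $v\in A$ the left side is zero. Let $v\notin A$ and $a\in A$. Since $u_v-b\ge0$,

$$\mathbb E(u_v-b)\le C\,\mathbb E[\mu(v)(u_v-b)]=Cp(v)(m(v)-b)\le C(m(v)-b).$$

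In the same way, $\mathbb E(b-u_a)\le C(b-m(a))$. Adding gives $\Delta(\lambda,v)\le C(m(v)-m(a))\le C\Delta(m,v)$. ∎

### A.2. Proof of Theorem 1

**Sufficiency.** The case $|\mathcal F|=1$ is immediate. Otherwise run Algorithm 1 with $J=\mathcal F$. Fix a prior. Let $m_j$ and $\bar m$ be the apparent costs of $T_j$ and $\bar T$, and let $v$ minimize $\bar m$. Then $\Delta(m_j,v)\le\sqrt2\,\|m_j-\bar m\|_2$. The chain rule and Pinsker's inequality give

$$\mathrm{KL}(T_j\|\bar T)\ge\frac2C\|m_j-\bar m\|_2^2.$$

By Jensen's inequality,

$$\sum_j\rho_j\Delta(m_j,v)\le\sqrt{CI(\rho)}.\tag{2}$$

Lemma 2 now gives $G_n\le\sup_{I\ge0}(\sqrt{C^3I}-\Lambda I)=C^3/(4\Lambda)$.

A fresh feature has the same joint law with $w_t$ as $x_t$ does. By Lemma 1, the regret is at most $C^3/(4\Lambda)+2\Lambda\log|\mathcal F|/N$. Optimizing $\Lambda$ gives the stated bound.

**Necessity.** Suppose $S\in\mathcal S$ is not separated. Let $A$ be the set of decisions that are optimal for every $u\in S$. For each $v\notin A$, choose $u^v\in S$ with $\Delta(u^v,v)>0$. We construct an $(\epsilon,0)$-paradox for some $\epsilon>0$.

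If $A$ is empty, let every $\lambda_v$ be the uniform mixture of these $K$ vectors, with uniform logging.

If $A$ is nonempty, the level $b=\sup_{u\in S}\min u$ must fail to separate $S$. So there are $u,u'\in S$ and $e\notin A$ with $u'_e<\min u$. For small $t>0$, form a population $\lambda$ from three parts:

- Mass $(1-t)/2$ has costs $u$ and logging $(1-t)\mathrm{Unif}(A)+t\,\mathrm{Unif}(\mathcal V)$.
- Mass $(1-t)/2$ has costs $u'$ and logging $(1-t)\mathrm{Unif}(\{e\})+t\,\mathrm{Unif}(\mathcal V)$.
- Mass $t$ is spread evenly over the vectors $u^v$, with uniform logging.

As $t\to0$, the apparent cost $m(e)$ tends to $u'_e$, and $m(a)$ tends to $\min u$ for each $a\in A$. Fix $t$ so that $m(e)<m(a)$ for all $a\in A$, and take $C=K/t$.

The point mass at $(m,p)$ has the same table as $\lambda$. Every decision in $A$ has a positive gap under this point mass, and every other decision has a positive gap under $\lambda$. These two populations therefore supply the paradox.

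Let $\mathcal F$ consist of the constant claim $S$ and, in the second case, a constant claim $S'\in\mathcal S$ containing $m$. Then $\mathcal Q(\mathcal F)$ contains every function from $\mathcal X$ into $S$, and likewise for $S'$. So $d(\epsilon,0)=\infty$. Theorem 3(a), proved independently below, gives regret at least $\epsilon/(4K)$ for all $N$. ∎

### A.3. Proof of Proposition 1

Write $\pi^*,b^*$ for the outputs of $f^*$. Fix $f$ and let $X_n=h_n(f^*,f)-h_n(f,f^*)$. Since $\gamma\le1/2$, we have $|X_n|\le1$. Condition on the past and on $x_n=x$, and suppose that $\pi_f\ne\pi^*$ at $x$. Given $v_n=\pi_f$ or $v_n=\pi^*$, the mean of $X_n$ is respectively

$$\Big(\gamma+\frac{(b^*-b_f)_+}{8}\Big)\Big([q(x,\pi_f)-b^*]+\frac{b^*-b_f}{2}\Big),$$

$$\Big(\gamma+\frac{(b_f-b^*)_+}{8}\Big)\Big([b^*-q(x,\pi^*)]+\frac{b_f-b^*}{2}\Big).$$

In each case $|X_n|$ is at most the first factor. For all other decisions, $X_n=0$.

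The terms in square brackets are nonnegative and sum to $\Delta(q(x),\pi_f)$. They contribute at least $\gamma\Delta(q(x),\pi_f)/C$ to $\mathbb E[X_n-X_n^2]$. Let $\theta=|b_f-b^*|$. Given one of the two decisions, the remaining terms contribute at least

$$(\gamma+\theta/8)(3\theta/8-\gamma)\ge3\theta^2/64-\gamma^2.$$

Given the other, they contribute at least $-\gamma\theta/2-\gamma^2$. Therefore

$$\mathbb E[X_n-X_n^2]\ge\frac{\gamma\Delta(q(x),\pi_f)}{C}+\frac{3\theta^2}{64C}-\frac{\gamma\theta}{2}-\gamma^2\ge\frac{\gamma\Delta(q(x),\pi_f)}{C}-2C\gamma^2.$$

The final bound also holds when $\pi_f=\pi^*$.

Let $r(f)=\mathbb E_x\Delta(q(x),\pi_f(x))$. Since $e^{-X}\le1-X+X^2$ for $|X|\le1$,

$$\mathbb E[e^{-X_n}\mid\text{past}]\le\exp\big(2C\gamma^2-\gamma r(f)/C\big).$$

We have $2C\gamma^2N=\ell$. So $\xi=\max_f\{N\gamma r(f)/C-\ell-W(f^*,f)\}$ satisfies $\mathbb Ee^\xi\le|\mathcal F|$. Because $W$ is antisymmetric,

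$$\mathcal L(f^*)\le\ell+\xi,\qquad N\gamma r(f)/C\le\mathcal L(f)+\ell+\xi\quad\text{for all }f.$$

Both claims now follow from $\mathbb E\xi\le\ell$, $\mathbb P(\xi>\ell)\le|\mathcal F|e^{-\ell}$ and $4C\ell/(N\gamma)=4\sqrt{2C^3\ell/N}$. ∎

### A.4. Proof of Proposition 2

The assumptions imply $\bar\kappa\ge\kappa$. If $\gamma>1/4$, the stated bound exceeds one. So assume $\eta\le\gamma\le1/4$.

Fix a record, and write $w=w_n$ and $\chi_f=\mathbf 1\{v_n\in D_f\}$. We have $0\le s_f\le3/8$ and

$$g_f=(\bar s(v_n)-s_f\chi_f)(y_n-b_f)+\eta s_f\chi_f,$$

so $|g_f|\le1$. Since $\bar s(v_n)$ is the $w$-mean of $s_f\chi_f$, and a variance is at most a second moment,

$$\sum_fw(f)g_f=\sum_fw(f)\chi_fs_f(b_f-\bar b+\eta),\qquad\sum_fw(f)g_f^2\le4\sum_fw(f)\chi_fs_f^2.$$

Whenever $s_f>0$, we have $b_f-\bar b=8(\gamma-s_f)$. Using $e^g\le1+g+g^2$ for $|g|\le1$,

$$\log\sum_fw(f)e^{g_f}\le\sum_fw(f)\chi_f(9\gamma s_f-4s_f^2)\le6\gamma^2\sum_fw(f)\chi_f.$$

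The last expression has conditional mean at most $6\gamma^2\bar\kappa$. Telescoping $\log w_n(f^*)$ shows that the expected sum of $g_{f^*}$ over all records is at most $\log|\mathcal F|+6\gamma^2\bar\kappa N$.

We now bound the same sum from below. The second term in the definition of $g_{f^*}$, taken with its minus sign, has nonnegative conditional mean. Let $e(v)=q(x_n,v)-b_{f^*}(x_n)$, which is nonnegative. Then

$$\mathbb E[g_{f^*}\mid\text{past},x_n]\ge\sum_fw(f)s_f\int_{D_f}e\,d\mu_n\ge\kappa\sum_fw(f)s_f\int e\,d\nu_f.$$

Jensen's inequality gives $\sum_fw(f)s_f\ge\gamma$. Also, $e(v)$ is at least the gap of $v$. So the right side is at least $\kappa\gamma$ times the expected gap of the decision that the algorithm would draw from $w_n$ at $x_n$.

Averaging over $n$, the regret is at most $\log|\mathcal F|/(\kappa\gamma N)+6\gamma\bar\kappa/\kappa$. Substitute $\gamma$ and use $2\sqrt6<5$. ∎

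### A.5. Proof of Theorem 2

**Upper bounds.** Under cost matching, $\Delta(\lambda_j,v)=\Delta(m_j,v)$. So (2) and Lemma 1 give regret at most $\sqrt{2C\log M/N}$. Under value matching, Proposition 2 with $\kappa=1/C$, $\bar\kappa=1$ and $\eta=0$ gives $5C\sqrt{\log M/N}$. Value matching implies separation, so Proposition 1 with $\ell=\log M$ gives the last two rows. If $N<\log M$, the trivial bound of one suffices.

**Lower bounds.** We use only two outcomes per decision, with costs $0$ and $1$. The outcome then reveals nothing beyond the cost. Put

$$\kappa=\frac1C,\qquad D=\lfloor\log_2M\rfloor,\qquad g=\frac1{30}\min\Big\{1,\sqrt{C^jD/N}\Big\},\qquad\theta=\frac{\kappa g}{\kappa+1/4}.$$

Decisions $v\ge3$ always cost $1$. Decisions $v\ge4$ are logged with probability $\kappa$. Decision 3 receives the remaining probability, which is at least $\kappa$ in all cases below because $C\ge2K$.

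Each of the following populations has two equally likely types. The entries refer to decisions 1 and 2. Costs are written as deviations from $1/2$, and $\sigma\in\{+1,-1,0\}$.

| Population | Logging of the two types | Costs of the two types | Apparent costs |
|---|---|---|---|
| $\mathsf A_\pm$ | $(\kappa,\kappa)$; $(\kappa,\kappa)$ | both $(0,\pm g/2)$ | $(0,\pm g/2)$ |
| $\mathsf B_+$ | $(\frac14,\frac14)$; $(\kappa,\kappa)$ | $(0,0)$; $(0,g)$ | $(0,\theta)$ |
| $\mathsf B_-$ | $(\frac14,\frac14)$; $(\kappa,\kappa)$ | $(0,0)$; $(g,0)$ | $(\theta,0)$ |
| $\mathsf C_\sigma$ | $(\kappa,\frac14)$; $(\kappa,\kappa)$ | $\sigma(-\theta,-\theta)$; $\sigma(-\theta,g-\theta)$ | $(-\sigma\theta,0)$ |

Each population has a claim that is correct for both of its types:

- $\mathsf A_\pm$ satisfies cost matching.
- $\mathsf B_+$ and $\mathsf B_-$ satisfy value matching with value $1/2$ and decisions 1 and 2, respectively.
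- $\mathsf C_+$ satisfies value matching, and hence separation, with decision 1 and level $1/2-\theta$.
- $\mathsf C_-$ satisfies separation with decision 2 and level $1/2+\theta$.
- $\mathsf C_0$ satisfies value matching with decision 2 and value $1/2$.

For Bernoulli means $a,b$ within $1/30$ of $1/2$, the KL divergence is at most $(a-b)^2/(b(1-b))\le5(a-b)^2$. Also $\theta\le\min\{g,4\kappa g\}$. So the KL divergence between two tables of one family is at most $5\kappa g^2$ for $\mathsf A$, at most $40\kappa^2g^2$ for $\mathsf B$, and at most $320\kappa^3g^2$ for $\mathsf C$.

For rows one, two and four of the theorem, use $\mathsf A_\pm$, $\mathsf B_\pm$ and $\mathsf C_\pm$, respectively. Let $P$ be uniform on $D$ groups of $2L$ features. Give each group an independent uniform sign. Give each feature an independent type from the population of its group. The type fixes the costs and the logging probabilities at that feature. The class has one forecast for each of the $2^D\le M$ sign vectors, making the claims listed above.

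The probability that two of the $N+1$ observed features coincide tends to zero as $L\to\infty$. Up to an arbitrarily small error, we may therefore treat the type as drawn afresh for each record and for the new feature.

In that experiment, flipping one sign changes the law of the log by a KL divergence of at most $(N/D)\,320\kappa^jg^2<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For every decision, the gaps under the two signs sum to at least $g/2$. So the average regret in each group is at least $\frac12\cdot\frac g2\cdot\frac12=g/8$.

For selection under value matching, split each group into two halves. Sign $+$ places $\mathsf C_+$ on the first half and $\mathsf C_0$ on the second. Sign $-$ exchanges them. The same divergence bound holds with $j=3$. So the selected forecast has the wrong sign in each group with probability at least $1/4$. It then takes decision 2 on the half that carries $\mathsf C_+$, which gives an average gap of $g/4$ in that group. The regret is at least $g/16$. ∎

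### A.6. Proof of Theorem 3

The dimension is nondecreasing in $\delta$, so the characterization follows from (a) and (b).

**Part (a).** Take a shattered set of $d=2K(N+1)^2$ features and let $P$ be uniform on it. Draw $V$ uniformly from $\mathcal V$, and then draw $(u^i,\mu^i)\sim\lambda_{iV}$ independently. Choose $q\in\mathcal Q$ within $\delta$ of these cost vectors. Log with $\mu^i$ at $x^i$, using two outcomes per decision with costs $0$ and $1$.

Let $\mathbb Q$ be the law of an i.i.d. log in which $i$ is uniform and the decision and cost follow $T(\lambda_{i1})$. Condition on $V$, on the index $i_0$ of the new feature, and on $u^{i_0}$. The law of the actual log is then within total variation distance

$$\binom{N+1}{2}\Big/d+2N\delta\le\frac1{2K}$$

of $\mathbb Q$. Indeed, the first term bounds the probability of a repeated feature. Without repetitions, replacing $q(x^i)$ by $u^i$ costs at most $\delta$ per record. The records are then independent with tables $T(\lambda_{iV})$. Replacing these tables by $T(\lambda_{i1})$ costs another $\delta$ per record.

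So the method chooses $V$ with conditional probability at least $\big(\mathbb Q(\hat v=V\mid i_0,V)-\frac1{2K}\big)_+$. This bound does not depend on $u^{i_0}$, and its average over $V$ is at least $\frac1{2K}$. Choosing $V$ incurs a gap of at least $(\Delta(u^{i_0},V)-2\delta)_+$. Given $V$ and $i_0$, this quantity has mean at least $\epsilon/2$. The regret is therefore at least $\epsilon/(4K)$.

**A covering lemma.** For part (b), we cover the class by few boxes, in such a way that large parts of any $K$ boxes are realized on the same coordinates. A *box* in $\Sigma^N$ is a product $B=\prod_iB_i$ of nonempty subsets of a finite alphabet $\Sigma$.

**Lemma 3.** *Let $H\subseteq\Sigma^N$ be nonempty, let $s\ge1$ be an integer, let $r=|\Sigma|^s$, and let $0<\theta\le1/r$. There is a family of at most $(1+N|\Sigma|)^{2Ksr\theta N}$ boxes that covers $H$ and has the following property. Take any boxes $B^1,\dots,B^K$ in the family, any $E\subseteq\{1,\dots,N\}$, and any nonempty sets $U_{iv}\subseteq B_i^v$ of size at most $s$, for $i\in E$ and $v\in\mathcal V$. Then some $E'\subseteq E$ with $|E'|\ge\theta|E|/4$ satisfies*

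$$\prod_{i\in E'}U_{iv}\subseteq H|_{E'}\qquad\text{for every }v.$$

*Proof.* A *cube* $\omega$ assigns nonempty subsets of $\Sigma$, each of size at most $s$, to some of the coordinates. Let $|\omega|$ be the number of these coordinates. A set $H'\subseteq H$ *realizes* $\omega$ if its restriction to these coordinates contains the product of the assigned sets. Define

$$\Phi(H')=\sum_{\omega\text{ realized by }H'}\theta^{|\omega|}.$$

Then $\Phi(\emptyset)=0$, and $1\le\Phi(H')\le e^{r\theta N}$ for nonempty $H'$. Put $\beta=1/(2Ks)$ and $H'_{i\sigma}=\{h\in H':h_i=\sigma\}$, and let

$$B_i(H')=\{\sigma:\Phi(H'_{i\sigma})\ge(1-\beta)\Phi(H')\}.$$

Given $h\in H$, start from $H'=H$. While some $i$ has $h_i\notin B_i(H')$, replace $H'$ by $H'_{ih_i}$. Each step keeps $h$ in $H'$ and multiplies $\Phi$ by less than $1-\beta$. So the process stops within $r\theta N/\beta$ steps, with $h\in\prod_iB_i(H')$. The final box is determined by the sequence of pairs $(i,h_i)$ used. These boxes form a cover of the stated size.

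Now let $B^v$ arise from the set $H^v$. For each $v$, draw a cube $\omega^v$ realized by $H^v$, with probability proportional to $\theta^{|\omega^v|}$. For $\sigma\in B_i^v$, this cube is realized by $H^v_{i\sigma}$ with probability at least $1-\beta$. If this happens for all $\sigma\in U_{iv}$, then setting coordinate $i$ of $\omega^v$ to $U_{iv}$ gives a cube realized by $H^v$. By a union bound, this replacement is allowed for all $v$ at once with probability at least $1-Ks\beta=1/2$.

Visit each $i\in E$ once. In each cube, resample coordinate $i$ from its conditional law given the other coordinates, where leaving the coordinate unassigned is one of the options. This preserves the law of each cube, so the bound of $1/2$ holds at every visit.

When $U_{iv}$ is allowed, it has conditional probability at least $\theta/(1+r\theta)\ge\theta/2$. We can therefore couple the $K$ resamplings through one fresh coin of bias $\theta/2$, so that on heads every allowed $U_{iv}$ is chosen.

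Let $E'$ be the set of visited coordinates at which all $K$ cubes receive their sets $U_{iv}$. Then $\mathbb E|E'|\ge\theta|E|/4$, so some outcome has $|E'|\ge\theta|E|/4$. The final cubes are realized by $H$, which gives the required inclusions. ∎

**Part (b).** Assume $d=d(\epsilon,\delta)<\infty$. Partition $[0,1]^K$ into a set $\Sigma$ of $\lceil1/\delta\rceil^K$ cells of $\ell_\infty$-diameter at most $\delta$. Arrange $x_1,\dots,x_N$ in a list by an independent uniform permutation. Let $H\subseteq\Sigma^N$ be the set of cell patterns of $\mathcal Q$ on this list. Apply Lemma 3 with

$$s=2K+1,\qquad\theta=\frac{4(d+1)}{\epsilon^{K+1}N}.$$

If $\theta>1/r$, the claimed bound exceeds one for a suitable $c_0$. So assume $\theta\le1/r$, and let $J$ be the resulting family of boxes.

*Step 1: each tuple of boxes has few bad positions.* Call position $i$ *bad* for $(B^1,\dots,B^K)$ if there is an $(\epsilon,\delta)$-paradox in which the cost vectors of each $\lambda_v$ lie in cells of $B_i^v$. The table of $\lambda_v$ and the number $\Delta(\lambda_v,v)$ range over an affine space of dimension $2K$. By Carathéodory's theorem, we may take each $\lambda_v$ to have at most $s$ atoms. Let $U_{iv}$ be the set of cells it uses.

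At a bad position, some $U_{iv}$ has at least two cells. To see this, let $m_v$ be the apparent cost vector of $\lambda_v$. Fix a decision $e$, and consider the function that equals $y-m_1(e)$ when $e$ is logged and zero otherwise. It has oscillation at most one and mean zero under $T(\lambda_1)$. Its mean under $T(\lambda_v)$ is therefore at most $\delta$ in absolute value, which gives $\|m_v-m_1\|_\infty\le C\delta$. If every $U_{iv}$ were a single cell, all cost vectors of all the populations would be within $(C+1)\delta$ of $m_1$. A minimizer $v$ of $m_1$ would then have $\Delta(\lambda_v,v)\le2(C+1)\delta<\epsilon$, a contradiction.

Apply Lemma 3 to the set $E$ of bad positions. The positions in $E'$ carry distinct features. Indeed, every pattern in $H$ agrees at two positions with the same feature, whereas a product with a two-cell factor does not. These features are shattered, so $|E'|\le d$. Hence every tuple has at most $4d/\theta\le\epsilon^{K+1}N$ bad positions.

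*Step 2: a large value of $G_n$ forces many bad tuples.* Run Algorithm 1 on $J$ with $\Lambda=2/(\epsilon\delta^2)$. At record $n$, a box claims the union of its cells at the position of that record. Some box contains the pattern of $q$, so Lemma 1 applies conditionally on the permutation.

Suppose $G_n>4\epsilon$, and take a prior whose objective exceeds $4\epsilon$. Since gaps are at most one, $I(\rho)$ and $\mathrm{KL}((\rho_j)_j\|w_n)$ are both at most $1/\Lambda$. Fix $v$.

- The indices with $\Delta(\lambda_j,v)\ge\epsilon$ have $\rho$-mass at least $3\epsilon$.
- By the inequalities of Pinsker and Markov, the indices with $\mathrm{TV}(T_j,\bar T)>\delta/2$ have $\rho$-mass at most $2/(\Lambda\delta^2)=\epsilon$.
- By Pinsker's inequality, $\mathrm{TV}((\rho_j)_j,w_n)\le\delta\sqrt\epsilon/2\le\epsilon$.

So the set $J_v$ of indices with $\rho_j>0$, $\Delta(\lambda_j,v)\ge\epsilon$ and $\mathrm{TV}(T_j,\bar T)\le\delta/2$ has $w_n(J_v)\ge\epsilon$. The current position is bad for every tuple in $J_1\times\dots\times J_K$. Since $G_n\le1$, we have in all cases

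$$G_n\le4\epsilon+\epsilon^{-K}\,w_n^{\otimes K}\{\text{tuples for which the current position is bad}\}.$$

*Step 3: averaging.* Let $n\le n_0=\lceil N/2\rceil$. Condition on the list, on the earlier records and their positions, and on $w_n$. The current position is then uniform among at least $N/2$ unused positions. Steps 1 and 2 give $\mathbb EG_n\le6\epsilon$.

To decide at a new feature $x$, draw $t$ uniformly from $\{1,\dots,n_0\}$ and replace $x_t$ by $x$ before forming the list. Run the algorithm on the first $t-1$ records and sample from $a_t$. The replacement does not change the joint law of these records and the feature sequence. By Lemma 1, the regret is at most

$$6\epsilon+\frac{4\Lambda}{N}\cdot\frac{8Ksr(d+1)}{\epsilon^{K+1}}\log(1+N|\Sigma|).$$

Finally, $\delta<\min\{\epsilon,1/8\}$ and $r\le\delta^{-2K(2K+1)}$. So the second term is at most $\delta^{-c_0K^2}(d+1)\log N/N$ for an absolute constant $c_0$. ∎

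### A.7. Proof of Corollary 1

We may assume $\log|\mathcal F|\le N$. Let $h=(\log|\mathcal F|/N)^{1/(2\alpha+k)}$. Take $D_f(x)$ to be an axis-parallel cube of side $h$ in $[0,1]^k$ that contains $\pi_f(x)$, and let $\nu_f$ be uniform on it. If the logging densities lie in $[\rho_0,\rho_1]$, Proposition 2 applies with $\kappa=\rho_0h^k$, $\bar\kappa=\rho_1h^k$ and $\eta=Lh^\alpha$. Both terms of its bound are $O(h^\alpha)$. ∎
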